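# On the normalization of embedding quantum kernels: a quantum Schoenberg theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding quantum kernel is the overlap $\operatorname{tr}\{\rho_x\rho_y\}$ of two data-dependent quantum states. Every kernel is known to be approximable in this form after an affine rescaling. The prefactor in that universality result grows with the dimension, and it multiplies the shot noise. In this work we ask which kernels remain when the prefactor may not grow, and we give a complete answer for dot-product and radial kernels. Schoenberg proved that $f(\langle x,y\rangle)$ is a kernel on every sphere exactly when $f$ is a power series with nonnegative coefficients. We prove that a continuous nonzero $f$ gives an embedding quantum kernel on every sphere exactly when $f(t)=\operatorname{tr}\{(\sum_m A_mt^m)^2\}$ for positive operators $A_m$ of total trace at most one. More strongly, the best achievable error for any continuous $f$ converges to its distance from this class, at an explicit rate. The embeddings may be mixed, discontinuous, non-symmetric and of any dimension. An operator-valued Laplace transform plays the same role for radial kernels, whereas commuting embeddings yield only constants. As an application, the smallest prefactor that serves all normalized kernels at precision $\varepsilon\le 1/8$ is exactly $(1+4\varepsilon)^2/(8\varepsilon)$.

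## I. Introduction

Kernel methods are one of the main routes from quantum computing to machine learning [1–3]. Each input $x$ is encoded in a quantum state $\rho_x$, a quantum device estimates the overlaps $\operatorname{tr}\{\rho_x\rho_y\}$, and a classical algorithm learns from the resulting matrix. Functions of this form are called *embedding quantum kernels* (EQKs).

Gil-Fuster, Eisert and Dunjko [4] studied how expressive EQKs are. Their universality theorem approximates a kernel as

$$k(x,y)\approx 2^n\operatorname{tr}\{\rho_x\rho_y\}-1, \tag{1}$$

where $n$ is the number of qubits. In their efficient constructions the prefactor is polynomial in the input dimension, which suffices for a polynomial running time.

The device, however, measures the overlap itself, and any error in that measurement is multiplied by the prefactor. It is therefore natural to ask: *Is the growing prefactor necessary? Which kernels are overlaps of quantum states as they stand?*

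For classical isotropic kernels, what is possible in all dimensions is described by two theorems of Schoenberg [5, 6]. We prove their counterparts for EQKs. The main obstacle is that EQKs do not form a convex set. Placing many rotated copies of an embedding in a direct sum makes its kernel nearly invariant, but also divides it by the number of copies. One therefore cannot assume that a symmetric kernel comes from a symmetric embedding.

Our contributions are as follows.

1. We classify the dot-product kernels that are EQKs in every dimension. For every other continuous dot-product function, we identify the limiting approximation error. Commuting embeddings give only constants.
2. We prove the corresponding classification for radial kernels. In particular, a normalized radial kernel is an EQK in every dimension exactly when its square root is a kernel in every dimension.
3. We determine the optimal dimension-independent prefactor at precision $\varepsilon$. We also exhibit smooth kernels for which no prefactor works at all precisions.

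Section II fixes notation and states the question, and Section III discusses earlier work. Sections IV and V treat dot-product and radial kernels. Section VI treats prefactors. Open directions and closing remarks follow in Sections VII and VIII. Four technical lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

We write $S^{d-1}$ for the unit sphere of $\mathbb R^d$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Hilbert spaces are separable and may be infinite-dimensional. A *state* is a positive semidefinite operator of trace one. A *substate* is one of trace at most one.

For a continuous function $f$ on an interval, $\|f\|_\infty$ is the supremum norm and

$$\omega_f(\eta)=\sup_{|t-t'|\le\eta}|f(t)-f(t')|$$

is the modulus of continuity. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

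### B. Isotropic kernels

A *kernel* is a real, symmetric, positive semidefinite function of two inputs. We call it *normalized* if $k(x,y)=\langle\phi_x,\phi_y\rangle$ for unit vectors $\phi_x$ in a real Hilbert space. *Dot-product kernels* have the form $f(\langle x,y\rangle)$ on a sphere. *Radial kernels* have the form $F(\|x-y\|^2)$ on $\mathbb R^d$.

**Theorem 1 (Schoenberg [5, 6]).** *Let $f\colon[-1,1]\to\mathbb R$ and $F\colon[0,\infty)\to\mathbb R$ be continuous.*

1. *For $q\ge3$, $f(\langle x,y\rangle)$ is a kernel on $S^{q-1}$ if and only if $f=\sum_m a_mZ_m$ with summable $a_m\ge0$. Here $Z_m$ is the Gegenbauer polynomial of degree $m$ and index $(q-2)/2$, scaled so that $Z_m(1)=1$.*
2. *It is a kernel on every sphere if and only if $f(t)=\sum_m a_mt^m$ with summable $a_m\ge0$.*
3. *$F(\|x-y\|^2)$ is a kernel on every $\mathbb R^d$ if and only if $F(s)=\int e^{-\lambda s}\,d\mu(\lambda)$ for a finite positive measure $\mu$ on $[0,\infty)$.*

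### C. Embedding quantum kernels

**Definition 1 (Embedding quantum kernel).** An *embedding* of a set $\mathcal X$ is any map $x\mapsto\rho_x$ into the states of a complex Hilbert space. Its EQK is $\kappa_\rho(x,y)=\operatorname{tr}\{\rho_x\rho_y\}$.

We do not require an embedding to be efficient, continuous or measurable. For continuous $f\colon[-1,1]\to\mathbb R$, the best error in input dimension $d$ is

$$\delta_d(f)=\inf_\rho\ \sup_{x,y\in S^{d-1}}\bigl|f(\langle x,y\rangle)-\kappa_\rho(x,y)\bigr|. \tag{2}$$

It is nondecreasing in $d$. For bounded continuous $F\colon[0,\infty)\to\mathbb R$, we similarly set

$$\delta_{\rm rad}(F)=\sup_{d,\ \mathcal X\subset\mathbb R^d\ \text{compact}}\ \inf_\rho\ \sup_{x,y\in\mathcal X}\bigl|F(\|x-y\|^2)-\kappa_\rho(x,y)\bigr|. \tag{3}$$

**Question 1 (Expressivity without a growing prefactor).** *Which dot-product and radial kernels are EQKs in every dimension? More generally, what are $\lim_d\delta_d(f)$ and $\delta_{\rm rad}(F)$? How large a dimension-independent prefactor is needed to reach a given precision?*

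## III. Related work

The closest work is Ref. [4], from which we take the notion of an EQK with mixed feature states and the rescaling in Eq. (1). That work constructs embeddings and asks when they can be made efficient. It does not give lower bounds on the prefactor.

Several sufficient conditions are known. The square of a normalized kernel is the EQK of its own feature vectors. Tensor powers give polynomial kernels, and coherent states give the Gaussian kernel [2, 3, 7, 8]. Our constructions are operator-valued versions of these. Our main contribution is the converse, which says that in high dimension no other embedding does better. We are not aware of an earlier classification of this kind.

Other structural results start from a given embedding. They describe its kernel as an entangled tensor kernel [9], analyze its spectrum [10], or give conditions under which its values concentrate [11]. Covariant kernels [12] build a symmetry into the embedding by assumption. Here the kernel is given and the embedding is unrestricted.

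Without the trace condition, Gram matrices of positive operators form the completely positive semidefinite cone [13]. Anticommuting observables show that this cone contains all matrices $1+\langle x_i,x_j\rangle$ with unit vectors $x_i$ [14]. By contrast, we find that no fixed positive multiple of $1+\langle x,y\rangle$ is an EQK on all spheres. The obstruction thus comes from normalization.

Overlaps are also the basis of quantum fingerprinting [15]. Gavinsky, Kempe and de Wolf [16, Lemma 3] converted signed inner products into squared overlaps by appending a constant coordinate. The upper bound in Theorem 13 is their construction with an adjusted weight. What we add is its exact optimality among all embeddings.

The proofs borrow three standard ideas: concentration of measure and passage to a subsphere [17, 18], parallel transport of spectral subspaces [19], and the use of uniform convexity to obtain uniformly continuous selections [20].

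## IV. The classification of dot-product embedding quantum kernels

We begin with the class that replaces Schoenberg's power series.

**Definition 2 (The class $\mathcal Q$).** A function $g\colon[-1,1]\to\mathbb R$ belongs to $\mathcal Q$ if

$$g(t)=\operatorname{tr}\{A(t)^2\},\qquad A(t)=\sum_{m\ge0}A_mt^m, \tag{4}$$

for positive semidefinite operators $A_m$ on $\ell_2$ with $\sum_m\operatorname{tr}A_m\le1$.

The series converges uniformly in trace norm, so $g$ is continuous. We write $\operatorname{dist}(f,\mathcal Q)=\inf_{g\in\mathcal Q}\|f-g\|_\infty$.

**Theorem 2 (Quantum Schoenberg theorem).** *Let $f\colon[-1,1]\to\mathbb R$ be continuous. Then $\operatorname{dist}(f,\mathcal Q)$ is attained, and for every $d\ge2$,*

$$\delta_d(f)\ \le\ \operatorname{dist}(f,\mathcal Q)\ \le\ \delta_d(f)+C\left(d^{-1/47}+\omega_f(d^{-1/47})\right). \tag{5}$$

*In particular, $\delta_d(f)$ increases to $\operatorname{dist}(f,\mathcal Q)$.*

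We have not optimized the exponent. The first inequality comes from the following construction.

> **Algorithm 1 (Embedding from an operator power series).**
>
> *Input:* operators $A_m$ as in Definition 2, not all zero, and a real unit vector $\phi_x$.
>
> 1. Set $a=\sum_m\operatorname{tr}A_m$, and fix a finite-dimensional state $\tau$ with $\operatorname{tr}\tau^2=a^2$.
> 2. Define $W_xu=\bigoplus_{m\ge0}(A_m^{1/2}u)\otimes\phi_x^{\otimes m}$ for $u\in\ell_2$.
> 3. Return $\rho_x=a^{-1}W_xW_x^\dagger\otimes\tau$.

**Lemma 3 (Correctness of Algorithm 1).** *The output is a state, and $\kappa_\rho(x,y)=g(\langle\phi_x,\phi_y\rangle)$.*

*Proof.* We have $W_x^\dagger W_y=A(\langle\phi_x,\phi_y\rangle)$. Hence $\operatorname{tr}\{W_xW_x^\dagger\}=a$, and $\kappa_\rho(x,y)=\|W_x^\dagger W_y\|_2^2=g(\langle\phi_x,\phi_y\rangle)$. ∎

**Remark (Finitely many qubits).** Keeping finitely many $A_m$ and compressing them to a finite-dimensional subspace changes $g$ by arbitrarily little. For fixed $g$ and fixed error, the resulting embedding of $S^{d-1}$ uses $O(\log d)$ qubits. So Theorem 2 also holds when the infimum in Eq. (2) is restricted to finitely many qubits.

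For the second inequality, we recover operators like $W_x$ from an arbitrary embedding. We first make the embedding Hölder continuous, with a constant that does not depend on the dimension.

**Lemma 4 (Smoothing).** *Let $\rho$ be an embedding of $S^{d-1}$ and let $\eta>0$. There are substates $\sigma_x$, each in the Hilbert–Schmidt closed convex hull of $\{\rho_z:\|z-x\|\le\eta\}$, such that*

$$\|\sigma_x-\sigma_y\|_2\le2\sqrt{\|x-y\|/\eta}. \tag{6}$$

Next we factor these substates through a space of bounded dimension. This uses the trace condition, which allows at most $1/\eta$ eigenvalues above $\eta$.

**Lemma 5 (Factorization on a subsphere).** *Let $N\ge2$ and $q\ge3$ be integers, let $\eta=1/N$, and let substates $\sigma_x$ satisfy Eq. (6). Suppose $d\ge C_0\,qN^{11}$, for a suitable absolute constant $C_0$. Then there are a great subsphere $S^{q-1}\subset S^{d-1}$, an integer $r\le N$, and operators $W_x$ with domain $\mathbb C^r$ such that, for all $x,y\in S^{q-1}$,*

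$$\|W_x\|_2\le1,\qquad \|W_x-W_y\|\le CN^{15/2}\|x-y\|^{1/2}, \tag{7}$$

$$\bigl|\operatorname{tr}\{\sigma_x\sigma_y\}-\|W_x^\dagger W_y\|_2^2\bigr|\le4\eta. \tag{8}$$

*If all $\sigma_x$ commute, then $W_x=VM_x$ for a fixed isometry $V$ and Hermitian $r\times r$ matrices $M_x$.*

The matrix $W_x^\dagger W_y$ has only $r^2$ entries, and each of them concentrates under a random rotation. We can therefore average this matrix at almost no cost.

**Lemma 6 (Averaging).** *Let $q\ge3$. For $x\in S^{q-1}$, let $W_x$ have domain $\mathbb C^r$, with $\|W_x\|_2\le1$ and $\|W_x-W_y\|\le K\|x-y\|^{1/2}$. Let $O\in SO(q)$ be Haar random. Then $G(t)=\mathbb E\,W_{Ox}^\dagger W_{Oy}$ is Hermitian, depends only on $t=\langle x,y\rangle$, and satisfies*

$$0\le\mathbb E\|W_{Ox}^\dagger W_{Oy}\|_2^2-\operatorname{tr}\{G(t)^2\}\le\frac{Cr^2K^2}{\sqrt q}. \tag{9}$$

*Moreover, there is a series $A(t)$ as in Definition 2, with $r\times r$ coefficients, such that*

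$$\|G(t)-A(t)\|_2\le\frac{4}{(1-t^2)\sqrt{q-1}}\qquad\text{for }|t|<1. \tag{10}$$

The last lemma lets us take limits.

**Lemma 7 (Compactness).** *Every sequence in $\mathcal Q$ has a subsequence that converges pointwise on $(-1,1)$ to a member of $\mathcal Q$. The same holds on $(0,\infty)$ for the class $\mathcal R$ of Definition 3 below.*

Lemmas 4–7 are proved in Appendices A–D, respectively.

*Proof of Theorem 2.* By Lemma 3, every nonzero $g\in\mathcal Q$ gives an EQK on every sphere. The zero function is a uniform limit of such $g$. This proves the first inequality.

For the second, let $N$ be the largest integer with $C_0N^{47}\le d$. If $N<2$, then $d$ is bounded by an absolute constant. The claim then follows from $\operatorname{dist}(f,\mathcal Q)\le\|f\|_\infty\le\delta_d(f)+1$. Otherwise, set $\eta=1/N$ and $q=N^{36}$.

Let $\rho$ have uniform error $\varepsilon$, and apply Lemma 4. The number $\operatorname{tr}\{\sigma_x\sigma_y\}$ is a limit of convex combinations of values $\kappa_\rho(z,z')$ with $\|z-x\|,\|z'-y\|\le\eta$. For such pairs, $|\langle z,z'\rangle-\langle x,y\rangle|\le2\eta$. Hence

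$$\bigl|f(\langle x,y\rangle)-\operatorname{tr}\{\sigma_x\sigma_y\}\bigr|\le\varepsilon+\omega_f(2\eta). \tag{11}$$

Now apply Lemma 5, followed by Lemma 6 with $K=CN^{15/2}$. Our parameters give

$$r^2K^2/\sqrt q\le CN^{2+15-18}=C\eta.$$

Averaging Eqs. (8) and (11) over rotations of the subsphere, and using Eq. (9), we obtain

$$\bigl|f(t)-\operatorname{tr}\{G(t)^2\}\bigr|\le\varepsilon+\omega_f(2\eta)+C\eta\qquad\text{for }|t|\le1. \tag{12}$$

For $|t|\le1-\eta$ we have $1-t^2\ge\eta$, so the right-hand side of Eq. (10) is at most $C\eta$. Both $G(t)$ and $A(t)$ have Hilbert–Schmidt norm at most one. On this range, Eq. (12) therefore also holds with $A$ in place of $G$.

The function $g(t)=\operatorname{tr}\{A((1-\eta)t)^2\}$ lies in $\mathcal Q$ and satisfies

$$\|f-g\|_\infty\le\varepsilon+\omega_f(2\eta)+\omega_f(\eta)+C\eta .$$

We have $\eta\le Cd^{-1/47}$, and $\omega_f$ is subadditive. Letting $\varepsilon\downarrow\delta_d(f)$ gives Eq. (5).

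Finally, apply Lemma 7 to a minimizing sequence. Its limit $g\in\mathcal Q$ satisfies $|f-g|\le\operatorname{dist}(f,\mathcal Q)$ on $(-1,1)$, and by continuity also at $\pm1$. ∎

**Corollary 8 (Exact classification).** *For a continuous $f\not\equiv0$, the following are equivalent.*

1. *$f\in\mathcal Q$.*
2. *$f\circ k$ is an EQK for every normalized kernel $k$.*
3. *$f(\langle x,y\rangle)$ is an EQK on every sphere.*
4. *$\delta_d(f)=0$ for every $d$.*

*Proof.* Lemma 3 gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 2 gives $4\Rightarrow1$. ∎

The Taylor coefficients of $g\in\mathcal Q$ are $g_m=\sum_{i+j=m}\operatorname{tr}\{A_iA_j\}$. Every term is nonnegative, so

$$g_{2m}\ge\|A_m\|_2^2. \tag{13}$$

**Remark (Quadratic kernels).** If $g=g_0+g_1t+g_2t^2$ lies in $\mathcal Q$, then Eq. (13) forces $A_m=0$ for $m\ge2$. The Cauchy–Schwarz inequality and $\|A_m\|_2\le\operatorname{tr}A_m$ then give

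$$g_0,g_2\ge0,\qquad 0\le g_1\le2\sqrt{g_0g_2},\qquad\sqrt{g_0}+\sqrt{g_2}\le1 .$$

Rank-one operators $A_0,A_1$ show that these conditions are also sufficient. Thus $\mathcal Q$ is not convex, since it contains $1$ and $t^2$ but not their mean. Noncommuting coefficients are also needed. For $(1+t+t^2)/4$, the operators $A_0$ and $A_1$ must have rank one, with ranges that are neither equal nor orthogonal.

Ref. [4] also raises the idea of embedding *classical* kernels. A natural reading is that all $\rho_x$ commute, so that $\kappa_\rho$ is the collision probability of two distributions.

**Proposition 9 (Commuting embeddings give only constants).** *Restrict the infimum in Eq. (2) to embeddings whose states commute. Then Theorem 2 holds with $\mathcal Q$ replaced by the constant functions with values in $[0,1]$.*

*Proof.* Constant embeddings give every constant in $(0,1]$. For the converse, follow the proof of Theorem 2 up to Eq. (12). The $\sigma_x$ commute, so $W_x^\dagger W_y=M_xM_y$ by Lemma 5. Put $\bar M=\mathbb E M_{Ox}$. Then

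$$\|G(t)-\bar M^2\|_2=\bigl\|\mathbb E(M_{Ox}-\bar M)(M_{Oy}-\bar M)\bigr\|_2\le\mathbb E\|M_{Ox}-\bar M\|_2^2 .$$

By the variance bound (B1), applied to each entry, this is at most $Cr^2K^2/\sqrt q\le C\eta$. So Eq. (12) holds with the constant $\|\bar M^2\|_2^2\in[0,1]$ in place of $\operatorname{tr}\{G(t)^2\}$. ∎

## V. The classification of radial embedding quantum kernels

We turn to kernels that are invariant under both shifts and rotations. The power series is now replaced by a Laplace transform.

**Definition 3 (The class $\mathcal R$).** A function $h\colon[0,\infty)\to\mathbb R$ belongs to $\mathcal R$ if

$$h(s)=\operatorname{tr}\{B(s)^2\},\qquad B(s)=\int_{[0,\infty)}e^{-\lambda s}\,\tau_\lambda\,d\mu(\lambda), \tag{14}$$

where $\mu$ is a positive measure of mass at most one and $\lambda\mapsto\tau_\lambda$ is a measurable family of states on $\ell_2$.

**Theorem 10 (Radial kernels).** *For every bounded continuous $F\colon[0,\infty)\to\mathbb R$,*

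$$\delta_{\rm rad}(F)=\min_{h\in\mathcal R}\|F-h\|_\infty .$$

*If $F\not\equiv0$, then $F(\|x-y\|^2)$ is an EQK on every $\mathbb R^d$ if and only if $F\in\mathcal R$.*

*Proof.* We first realize a nonzero $h\in\mathcal R$. For $z\in\mathbb R^d$, the coherent states

$$|z\rangle=e^{-\|z\|^2/2}\bigoplus_m\frac{z^{\otimes m}}{\sqrt{m!}}$$

satisfy $\langle z|z'\rangle=e^{-\|z-z'\|^2/2}$. Let $W_x$ send $u\in\ell_2$ to the $\mu$-square-integrable function $\lambda\mapsto\tau_\lambda^{1/2}u\otimes|\sqrt{2\lambda}\,x\rangle$. Then $W_x^\dagger W_y=B(\|x-y\|^2)$. Normalizing as in Algorithm 1, with $a$ the mass of $\mu$, gives an embedding with kernel $h(\|x-y\|^2)$. The zero function is again a uniform limit. Hence $\delta_{\rm rad}(F)\le\|F-h\|_\infty$ for all $h\in\mathcal R$.

For the converse, rescale $S^{d-1}$ to radius $\sqrt{j/2}$, where $j\in\mathbb N$. Unit vectors with inner product $t$ become points at squared distance $j(1-t)$. Thus $f_j(t)=F(j(1-t))$ satisfies $\delta_d(f_j)\le\delta_{\rm rad}(F)$ for all $d$. By Theorem 2, some $g_j\in\mathcal Q$ has $\|f_j-g_j\|_\infty\le\delta_{\rm rad}(F)$.

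Set $h_j(s)=g_j(e^{-s/j})$. This function lies in $\mathcal R$: for each nonzero coefficient $A_m$ of $g_j$, place mass $\operatorname{tr}A_m$ and the state $A_m/\operatorname{tr}A_m$ at $\lambda=m/j$. Moreover,

$$\bigl|F\bigl(j(1-e^{-s/j})\bigr)-h_j(s)\bigr|\le\delta_{\rm rad}(F).$$

By Lemma 7, a subsequence of $h_j$ converges on $(0,\infty)$ to some $h\in\mathcal R$. Since $j(1-e^{-s/j})\to s$, we get $|F(s)-h(s)|\le\delta_{\rm rad}(F)$ for $s>0$. Continuity extends this to $s=0$. The last claim of the theorem combines the case $\delta_{\rm rad}(F)=0$ with the exact construction above. ∎

For normalized kernels, both classifications reduce to a scalar test.

**Corollary 11 (Square-root test).** *Let $F$ be continuous with $F(0)=1$. Then $F(\|x-y\|^2)$ is an EQK in every dimension if and only if $F\ge0$ and $\sqrt{F(\|x-y\|^2)}$ is a kernel in every dimension.*

*Likewise, a continuous $f$ with $f(1)=1$ gives an EQK on every sphere if and only if $f(t)=(\sum_ma_mt^m)^2$ for a probability distribution $(a_m)$.*

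*Proof.* Suppose $F\in\mathcal R$ and $F(0)=1$. A substate with $\operatorname{tr}\{B(0)^2\}=1$ is a rank-one projector. Since $0\preceq B(s)\preceq B(0)$, every $B(s)$ is a multiple of it. Hence $\sqrt{F(s)}=\operatorname{tr}B(s)=\int e^{-\lambda s}d\mu$, and Theorem 1 applies. Conversely, the square of a normalized kernel is an EQK. The spherical case is the same, using $0\preceq A_m\preceq A(1)$. ∎

The Gaussian, Laplace and rational quadratic kernels pass the test, because each of these families is closed under square roots.

The necessity of the test is a high-dimensional effect. On $S^2$, the Bloch embedding uses complex phases to realize $(1+\langle x,y\rangle)/2$, which fails the test. Corollary 11 says that no choice of phases achieves this in all dimensions.

## VI. The optimal prefactor

We now allow an affine rescaling as in Eq. (1), but with a prefactor that is independent of the dimension.

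**Definition 4 (Admissible prefactor).** A dot-product or radial kernel $k$ *admits prefactor $\Lambda>0$ at precision $\varepsilon\ge0$* if the following holds. For every $\varepsilon'>\varepsilon$ and every sphere (respectively, every compact subset of every $\mathbb R^d$), there are an embedding $\rho$ and a real number $b$ with $|k-(\Lambda\kappa_\rho-b)|\le\varepsilon'$ on that domain.

**Lemma 12 (Reduction to the classification).** *For continuous $f$, the kernel $f(\langle x,y\rangle)$ admits prefactor $\Lambda$ at precision $\varepsilon$ if and only if $\|f+b-\Lambda g\|_\infty\le\varepsilon$ for some $b\in\mathbb R$ and $g\in\mathcal Q$. The same holds for continuous radial kernels and $\mathcal R$.*

*Proof.* Sufficiency follows from the constructions above. For necessity, take $\varepsilon'=\varepsilon+1/j$ on $S^{j-1}$, or on the ball of radius $j$ in $\mathbb R^j$. The offsets $b_j$ are bounded, because $0\le\kappa_\rho\le1$. Let $b$ be a limit point. The domains are nested, so on each of them $(f+b)/\Lambda$ has distance at most $\varepsilon/\Lambda$ from the EQKs. Now apply Theorem 2 or Theorem 10. ∎

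**Theorem 13 (Optimal universal prefactor).** *Let $0<\varepsilon\le1/8$, and set*

$$\Lambda_*(\varepsilon)=\frac{(1+4\varepsilon)^2}{8\varepsilon}.$$

*For every normalized kernel $k$, there are a pure-state embedding $\rho$ and a number $b$ with $|k-(\Lambda_*(\varepsilon)\kappa_\rho-b)|\le\varepsilon$. The linear kernel $\langle x,y\rangle$ admits no smaller prefactor at precision $\varepsilon$.*

The lower bound uses only three values of a function in $\mathcal Q$.

**Lemma 14 (Three-point inequality).** *For every $g\in\mathcal Q$, there are $v,w\ge0$ with $v+w\le1$ such that*

$$g(0)=v^2,\qquad g(-1)\ge(v-w)^2,\qquad \frac{g(1)+g(-1)}2\ge v^2+w^2 .$$

*Proof.* Let $A_+=A_2+A_4+\cdots$ and $A_-=A_1+A_3+\cdots$. Put $v=\|A_0\|_2$ and $w=\|A_+-A_-\|_2$. Then $g(0)=v^2$ and $v+w\le\sum_m\operatorname{tr}A_m\le1$. The triangle inequality gives $g(-1)=\|A_0+A_+-A_-\|_2^2\ge(v-w)^2$. Positive operators have nonnegative inner products, so

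$$\frac{g(1)+g(-1)}2=\|A_0+A_+\|_2^2+\|A_-\|_2^2\ge v^2+\|A_+\|_2^2+\|A_-\|_2^2\ge v^2+w^2 .\qquad∎$$

*Proof of Theorem 13.* Write $k(x,y)=\langle\phi_x,\phi_y\rangle$, and take the unit vectors

$$\psi_x=\frac{1\oplus\sqrt{4\varepsilon}\,\phi_x}{\sqrt{1+4\varepsilon}}.$$

Their EQK is $\kappa=(1+4\varepsilon k)^2/(1+4\varepsilon)^2$. With $b=1/(8\varepsilon)+\varepsilon$, we find

$$\Lambda_*(\varepsilon)\kappa-b-k=\varepsilon(2k^2-1)\in[-\varepsilon,\varepsilon].$$

For the lower bound, suppose the linear kernel admits prefactor $\Lambda$. By Lemma 12, $|t+b-\Lambda g(t)|\le\varepsilon$ for some $b$ and some $g\in\mathcal Q$. Evaluating at $t=0,\pm1$ and using Lemma 14 gives

$$w^2\le\frac{2\varepsilon}{\Lambda},\qquad \frac{1-2\varepsilon}{\Lambda}\le g(0)-g(-1)\le2vw-w^2\le2w-3w^2 .$$

Since $2w-3w^2\le1/3$, we have $\Lambda\ge3(1-2\varepsilon)\ge18\varepsilon$. Thus $w\le\sqrt{2\varepsilon/\Lambda}\le1/3$. The function $2w-3w^2$ increases on $[0,1/3]$, so

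$$\frac{1-2\varepsilon}{\Lambda}\le2\sqrt{\frac{2\varepsilon}{\Lambda}}-\frac{6\varepsilon}{\Lambda}.$$

This rearranges to $1+4\varepsilon\le2\sqrt{2\varepsilon\Lambda}$, that is, $\Lambda\ge\Lambda_*(\varepsilon)$. ∎

So the prefactor in Eq. (1) can be made independent of the dimension, but it must then diverge as $1/(8\varepsilon)$. Mixed states and additional qubits do not improve even the constant.

**Remark (Shot cost).** A SWAP test returns $X=\pm1$ with mean $\kappa_\rho$. The estimator $\Lambda X-b$ has variance $\Lambda^2(1-\kappa_\rho^2)$. Suppose it approximates the linear kernel with bias at most $\varepsilon$. For $x\perp y$, comparison with $\kappa_\rho(x,x)\le1$ gives $\Lambda(1-\kappa_\rho(x,y))\ge1-2\varepsilon$. The variance is therefore at least $(1-2\varepsilon)\Lambda$. In sufficiently high dimension, the sample mean thus needs $\Omega(\varepsilon^{-3})$ shots to reach standard deviation $\varepsilon$. The embedding above attains this order, because its kernel is $1-O(\varepsilon)$.

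**Remark (The ReLU kernel).** The arc-cosine kernel [21] is

$$f(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$

It is normalized and nonnegative, so it passes the obvious tests for being an EQK. Its values at $-1,0,1$ are $0,1/\pi,1$. If $g\in\mathcal Q$ were within $0.01$ of $f$, Lemma 14 would give $v>0.555$ and $w<0.45$. Then $g(-1)>0.011$, a contradiction. Hence $\delta_d(f)>0.01$ for all large $d$.

Finally, we ask whether a given kernel has one prefactor that works at all precisions. In the language of Definition 4, this is a prefactor at precision zero.

**Proposition 15 (Prefactors at precision zero).**

1. *Let $f$ be a polynomial of odd degree, or a constant plus a nonzero continuous odd function. Then $f(\langle x,y\rangle)$ admits no prefactor at precision zero.*
2. *Let $\Gamma\subset(0,\infty)$ be nonempty and countable. Suppose $\Gamma\cup\{0\}$ is closed and has no three distinct elements in arithmetic progression. Let $F(s)=\sum_{\lambda\in\Gamma}p_\lambda e^{-\lambda s}$ with summable $p_\lambda>0$. Then the least prefactor at precision zero is $\bigl(\sum_\lambda\sqrt{p_\lambda}\bigr)^2$. If this sum diverges, there is none.*

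*Proof.* For part 1, suppose that $g=(f+b)/\Lambda$ lies in $\mathcal Q$. If $g$ has degree $2l+1$, then Eq. (13) gives $A_m=0$ for $m>l$, so $g$ has degree at most $2l$. If $g$ is a constant plus an odd function, then Eq. (13) gives $A_m=0$ for $m\ge1$, so $g$ is constant. Both are contradictions, and Lemma 12 applies.

For part 2, suppose that $(F+b)/\Lambda$ has the form (14). It is then the Laplace transform of the image $\nu$ of the positive measure $\operatorname{tr}\{\tau_\lambda\tau_{\lambda'}\}\,d\mu(\lambda)\,d\mu(\lambda')$ under addition. By uniqueness of Laplace transforms, $\nu$ is supported on $\Gamma\cup\{0\}$ and has mass $p_\lambda/\Lambda$ at each $\lambda\in\Gamma$.

If $I$ is an open interval around a point in the support of $\mu$, then

$$\nu(I+I)\ge\Bigl\|\int_I\tau_\lambda\,d\mu\Bigr\|_2^2>0 .$$

Hence $\mu$ is supported on the countable set $\frac12(\Gamma\cup\{0\})$. Since there are no progressions, only the pair $(\lambda/2,\lambda/2)$ contributes to $\nu(\{\lambda\})$. Thus $p_\lambda/\Lambda\le\mu(\{\lambda/2\})^2$. Taking square roots and summing gives $\sum_\lambda\sqrt{p_\lambda}\le\sqrt\Lambda$.

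When the sum is finite, equality is attained with $b=0$, masses $\mu(\{\lambda/2\})=\sqrt{p_\lambda/\Lambda}$, and mutually orthogonal pure states $\tau_{\lambda/2}$. ∎

Part 1 covers the linear kernel and the cubic kernel $(1+\langle x,y\rangle)^3$. Part 2 covers

$$k(x,y)=\frac6{\pi^2}\sum_{i\ge1}i^{-2}\exp\bigl(-3^{-i}\|x-y\|^2\bigr).$$

This kernel is smooth and shift-invariant, and its Fourier transform is a mixture of Gaussians. The random Fourier feature construction of Ref. [4] therefore applies to it. Nevertheless, no single prefactor works for all domains and all precisions.

## VII. Outlook

### A. Finite dimensions

The exponent $1/47$ makes Theorem 2 uninformative at practical input sizes, and we do not know the true rate. A concrete first case is the optimal prefactor for the linear kernel as a joint function of $d$ and $\varepsilon$.

### B. Other data domains

Our proof uses real spheres and their rotations. It does not cover all shift-invariant kernels, such as those obtained by encoding each coordinate in a rotation angle. It also leaves open kernels on quantum data that depend only on $|\langle\psi|\varphi\rangle|^2$, where geometric phases may survive in high dimension.

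### C. Computing optimal embeddings

Lemma 12 reduces the search for an optimal embedding to a problem about operator-valued functions of one variable. We have solved that problem in several cases. Its computational complexity in general is open, as is the circuit complexity of the optimal embeddings.

## VIII. Conclusion

We have determined which dot-product and radial kernels are overlaps of quantum states in every dimension. They are the traces of squares of operator-valued Schoenberg functions of total trace at most one. The same classes govern approximation, so embeddings that break the symmetry of the kernel have no asymptotic advantage.

This identifies the role of the prefactor in the universality theorem of Ref. [4]. Some kernels need none, some need a finite one, and others need one that diverges as the error vanishes. At precision $\varepsilon\le1/8$, the value $(1+4\varepsilon)^2/(8\varepsilon)$ suffices for every normalized kernel and cannot be lowered.

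## Appendix A: Smoothing an arbitrary embedding

*Proof of Lemma 4.* We work in the real Hilbert space of Hermitian Hilbert–Schmidt operators. The substates form a convex subset of its unit ball, and this subset is closed by Fatou's lemma.

For $u\ge0$, let $\mathcal K_u(x)$ be the closed convex hull of $\{\rho_z:\|z-x\|\le u\}$. Let $m_u(x)$ be its unique point of least norm, and put $n_u(x)=\|m_u(x)\|_2^2\in[0,1]$. The sets grow with $u$, so $n_u(x)$ is nonincreasing in $u$.

For $u\le u'$, minimality of $m_{u'}(x)$ gives $\langle m_u(x),m_{u'}(x)\rangle\ge n_{u'}(x)$. Therefore

$$\|m_u(x)-m_{u'}(x)\|_2^2\le n_u(x)-n_{u'}(x).$$

So $u\mapsto m_u(x)$ is continuous outside a countable set, and we may define

$$\sigma_x=\frac1\eta\int_0^\eta m_u(x)\,du\ \in\ \mathcal K_\eta(x).$$

Let $\alpha=\|x-y\|$. Both $m_u(x)$ and $m_u(y)$ lie in $\mathcal K_{u+\alpha}(x)\cap\mathcal K_{u+\alpha}(y)$, and so does their midpoint. The parallelogram identity then gives

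$$\|m_u(x)-m_u(y)\|_2^2\le2\bigl(n_u(x)-n_{u+\alpha}(x)\bigr)+2\bigl(n_u(y)-n_{u+\alpha}(y)\bigr).$$

At either point,

$$\int_0^\eta(n_u-n_{u+\alpha})\,du=\int_0^\alpha n_u\,du-\int_\eta^{\eta+\alpha}n_u\,du\le\alpha .$$

Jensen's inequality now yields $\|\sigma_x-\sigma_y\|_2^2\le4\alpha/\eta$. ∎

## Appendix B: Factoring the states on a subsphere

We use two published facts.

**Concentration on $SO(d)$ [17, 18].** Let $d\ge3$, and let $E\subset SO(d)$ be a Borel set of Haar measure at least $1/2$. The points at Hilbert–Schmidt distance more than $\alpha$ from $E$ have measure at most $Ce^{-cd\alpha^2}$.

Suppose a real function satisfies $|\Phi(O)-\Phi(O')|\le K\|O-O'\|_2^{1/2}$. Apply this fact to the sets where $\Phi$ is at most, or at least, its median, and then integrate the tail. This gives

$$\mathbb P\bigl[|\Phi-\operatorname{med}\Phi|>u\bigr]\le Ce^{-cd(u/K)^4},\qquad\operatorname{Var}\Phi\le\frac{CK^2}{\sqrt d}. \tag{B1}$$

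The variance bound extends to complex $\Phi$ by taking real and imaginary parts.

**Rotation between projectors [19].** If $P,Q$ are orthogonal projectors with $\|P-Q\|<1$, then

$$U(Q,P)=\bigl(QP+(1-Q)(1-P)\bigr)\bigl(1-(P-Q)^2\bigr)^{-1/2}$$

is unitary and satisfies $UPU^\dagger=Q$.

On pairs with $\|P-Q\|\le1/2$, expanding the inverse square root as a power series gives

$$\|U(Q,P)-U(Q',P')\|\le C\bigl(\|Q-Q'\|+\|P-P'\|\bigr). \tag{B2}$$

*Proof of Lemma 5.*

**Step 1: A common spectral gap.** Let $p_1(x)\ge p_2(x)\ge\cdots$ be the eigenvalues of $\sigma_x$, padded with zeros. The trace bound gives $p_i(x)\le1/i$. By Weyl's inequality and Eq. (6),

$$|p_i(x)-p_i(y)|\le2\sqrt{\|x-y\|/\eta}.$$

Let $\bar p_i$ be a median of $p_i$ on $S^{d-1}$. Put $\gamma=\eta^2/10$ and $\alpha=\eta\gamma^2/4=\eta^5/400$. Then $p_i$ changes by at most $\gamma$ over distance $\alpha$.

Fix a great subsphere $S^q$ and an $\alpha$-net in it with at most $(3/\alpha)^{q+1}$ points. Rotate the net by a Haar random element of $SO(d)$. By Eq. (B1), the probability that $|p_i-\bar p_i|>\gamma$ at some net point, for some $i\le N$, is at most

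$$CN(3/\alpha)^{q+1}e^{-cd\alpha^2}.$$

This is less than one when $d\ge C_0qN^{11}$ and $C_0$ is large enough. Hence there is a great subsphere $S^q$ on which $|p_i-\bar p_i|\le2\gamma$ everywhere, for all $i\le N$.

The $N$ medians cut $[\eta,2\eta]$ into at most $2N$ intervals. One of these has length at least $\eta^2/2=5\gamma$. Choose $\theta$ so that $(\theta-2\gamma,\theta+3\gamma)\subset[\eta,2\eta]$ contains none of the medians. Let $r$ count the indices $i\le N$ with $\bar p_i\ge\theta+3\gamma$.

Eigenvalues of index greater than $N$ are below $\eta\le\theta$. So for every $x\in S^q$, exactly $r$ eigenvalues of $\sigma_x$ are at least $\theta+\gamma$, and all others are at most $\theta$. (If $r=0$, the operators $W_x$ below are zero.)

**Step 2: Truncation.** Let $P_x$ be the spectral projector for the top $r$ eigenvalues, and let $T_x=\sigma_x^{1/2}P_x$. Let $\chi$ equal $0$ below $\theta$, equal $1$ above $\theta+\gamma$, and be linear in between. Then $P_x=\chi(\sigma_x)$ and $T_x=\chi_1(\sigma_x)$, where $\chi_1(p)=\sqrt p\,\chi(p)$. On $[0,1]$, these two functions have Lipschitz constants at most $1/\gamma$ and $2/\gamma$.

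For Hermitian Hilbert–Schmidt operators $S,S'$ with eigenpairs $(s_i,u_i)$ and $(s_j',u_j')$,

$$\|\chi(S)-\chi(S')\|_2^2=\sum_{i,j}|\chi(s_i)-\chi(s_j')|^2\,|\langle u_i,u_j'\rangle|^2\le\operatorname{Lip}(\chi)^2\,\|S-S'\|_2^2 .$$

The same holds for $\chi_1$. Consequently, on $S^q$,

$$\|P_x-P_y\|\le20N^{5/2}\|x-y\|^{1/2},\qquad\|T_x-T_y\|\le40N^{5/2}\|x-y\|^{1/2}. \tag{B3}$$

Also $\|\sigma_x-T_x^2\|\le\theta\le2\eta$, and both $\sigma_x$ and $T_x^2$ are substates. Replacing one factor at a time gives

$$\bigl|\operatorname{tr}\{\sigma_x\sigma_y\}-\operatorname{tr}\{T_x^2T_y^2\}\bigr|\le4\eta. \tag{B4}$$

**Step 3: Transport from a pole.** Fix $e\in S^q$, and let $S^{q-1}=S^q\cap e^\perp$ be its equator. Choose an isometry $V$ from $\mathbb C^r$ onto the range of $P_e$. Let $L=\lceil800\pi N^5\rceil$. For $x$ on the equator and $0\le j\le L$, set

$$x_j=\cos\Bigl(\frac{j\pi}{2L}\Bigr)e+\sin\Bigl(\frac{j\pi}{2L}\Bigr)x .$$

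Consecutive points are at distance at most $\pi/(2L)$. By Eq. (B3), $\|P_{x_j}-P_{x_{j-1}}\|\le1/2$. We can therefore define

$$V_x=U(P_{x_L},P_{x_{L-1}})\cdots U(P_{x_1},P_{x_0})\,V,\qquad W_x=T_xV_x .$$

Then $V_xV_x^\dagger=P_x$, so $W_xW_x^\dagger=T_x^2$. This gives $\|W_x\|_2\le1$, and Eq. (B4) becomes Eq. (8).

We have $\|x_j-y_j\|\le\|x-y\|$ for all $j$. Replace the $L$ unitary factors one at a time, using Eqs. (B2) and (B3). This gives

$$\|V_x-V_y\|\le CLN^{5/2}\|x-y\|^{1/2}\le CN^{15/2}\|x-y\|^{1/2}.$$

Together with Eq. (B3) and $\|T_x\|\le1$, this proves Eq. (7).

Finally, suppose that the $\sigma_x$ commute. Then so do the $P_x$, and commuting projectors at distance less than one are equal. Every factor $U$ is thus the identity, so $P_x=P_e$ and $V_x=V$. Hence $W_x=VM_x$ with $M_x=V^\dagger T_xV$. ∎

## Appendix C: Averaging over rotations

*Proof of Lemma 6.* For $q\ge3$, the group $SO(q)$ acts transitively on ordered pairs of unit vectors with a given inner product. So $G$ depends only on $t$. Exchanging $x$ and $y$ shows that $G(t)$ is Hermitian. It is continuous in $t$ because $W$ is continuous.

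Each entry of $W_{Ox}^\dagger W_{Oy}$ is a $\frac12$-Hölder function of $O$ with constant at most $2K$. The middle expression in Eq. (9) is the sum of the variances of these $r^2$ entries. So Eq. (9) follows from Eq. (B1).

For $u\in\mathbb C^r$, the function

$$u^\dagger G(\langle x,y\rangle)u=\mathbb E\langle W_{Ox}u,W_{Oy}u\rangle$$

is a real continuous kernel on $S^{q-1}$. Let $A_m$ be the matrix coefficients of $G$ with respect to the orthogonal polynomials $Z_m$. Part 1 of Theorem 1, applied for every $u$, gives $A_m\succeq0$ and $G(t)=\sum_mA_mZ_m(t)$. At $t=1$ we obtain

$$\sum_m\operatorname{tr}A_m=\mathbb E\|W_{Ox}\|_2^2\le1 .$$

Set $A(t)=\sum_mA_mt^m$. Since $\sum_m\|A_m\|_2\le1$, it remains to bound $|Z_m(t)-t^m|$ uniformly in $m$.

Laplace's integral representation [22] states that

$$Z_m(t)=\mathbb E\,z^m,\qquad z=t+i\sqrt{1-t^2}\,\xi,$$

where $\xi$ is one coordinate of a uniformly random point on $S^{q-2}$. In particular, $\mathbb E\xi^2=1/(q-1)$.

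Put $\beta=1-\frac38(1-t^2)$. If $|\xi|\le1/2$, then $|t|\le|z|\le\beta$, and

$$|z^m-t^m|\le m\beta^{m-1}|\xi|\le\frac{|\xi|}{1-\beta}\le\frac{4|\xi|}{1-t^2}.$$

If $|\xi|>1/2$, the same final bound holds because $|z^m-t^m|\le2$. Taking expectations, with $\mathbb E|\xi|\le(q-1)^{-1/2}$, proves Eq. (10). ∎

## Appendix D: Compactness of the two classes

*Proof of Lemma 7.* Represent the $j$th function by $A^{(j)}$ or $B^{(j)}$, and let $S_j=A^{(j)}(1)$ or $S_j=B^{(j)}(0)$, respectively. Each operator $X=A^{(j)}_m$ or $X=B^{(j)}(s)$ satisfies $0\preceq X\preceq S_j$.

Restrict to the support of $S_j$, choose an eigenbasis, and pad with zeros if needed. This leaves the function unchanged. We may thus assume that every $S_j$ is diagonal on $\ell_2$, with nonincreasing entries.

Let $\Pi_l$ project onto the first $l$ coordinates. Since $\operatorname{tr}S_j\le1$,

$$\|(1-\Pi_l)X\|_2^2\le\|(1-\Pi_l)X(1-\Pi_l)\|\,\operatorname{tr}X\le\frac1{l+1}.$$

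Hence $\|X-\Pi_lX\Pi_l\|_2\le2/\sqrt{l+1}$ for all these operators. For sequences of them, entrywise convergence therefore implies Hilbert–Schmidt convergence.

**The class $\mathcal Q$.** By a diagonal argument, pass to a subsequence along which every entry of every $A^{(j)}_m$ converges. The limits $A_m$ are positive semidefinite, and $\sum_m\operatorname{tr}A_m\le1$ by Fatou's lemma. For $|t|<1$, dominated convergence gives

$$\|A^{(j)}(t)-A(t)\|_2\le\sum_m|t|^m\,\|A^{(j)}_m-A_m\|_2\longrightarrow0 .$$

So $\operatorname{tr}\{A^{(j)}(t)^2\}\to\operatorname{tr}\{A(t)^2\}$.

**The class $\mathcal R$.** Regard $d\nu^{(j)}_{ab}=(\tau^{(j)}_\lambda)_{ab}\,d\mu_j$ as complex measures on the compact interval $[0,\infty]$. Each has total variation at most one. Pass to a subsequence along which all of them converge weakly, with limits $\nu_{ab}$.

For every finitely supported vector $u$, the measure $\sum_{a,b}\bar u_au_b\nu_{ab}$ is positive. By Fatou's lemma, $\mu=\sum_a\nu_{aa}$ has mass at most one. Positivity also makes every $\nu_{ab}$ absolutely continuous with respect to $\mu$.

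Let $(\tau_\lambda)_{ab}=d\nu_{ab}/d\mu$. Testing on the countably many finitely supported vectors with rational complex entries shows that $\tau_\lambda$ is positive semidefinite for $\mu$-almost every $\lambda$. Its trace is one almost everywhere, by the definition of $\mu$.

For $s>0$, the function $e^{-\lambda s}$ is continuous on $[0,\infty]$ and vanishes at $\infty$. Therefore

$$B^{(j)}(s)\longrightarrow B(s)=\int_{[0,\infty)}e^{-\lambda s}\,\tau_\lambda\,d\mu(\lambda)$$

entrywise, and hence in Hilbert–Schmidt norm. So $\operatorname{tr}\{B^{(j)}(s)^2\}$ converges to $\operatorname{tr}\{B(s)^2\}$, which belongs to $\mathcal R$. ∎
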